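# OUTER LINEARIZATION FOR CONCAVE CAPACITY ASSIGNMENT: TWO PIECES VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave cost can be minimized by replacing it, in each iteration, with a single outer linearization. Humes [6] showed, under compactness and regularity assumptions, that this leads to Kuhn–Tucker points, and to a global minimum when all such points have the same cost. His motivating case was the assignment of capacities to $m$ channels, with a separable cost and one delay constraint. We ask whether these results can be strengthened to a polynomial bound on the number of iterations.

For piecewise linear costs, the answer depends on the number of pieces per channel. With two pieces, the method stops within $4m+3$ iterations. With three pieces and $m\ge100$, it can stay a factor $m/3$ above the optimum for $2^{m/4}$ iterations, even with equal flows, M/M/1 delays and a unique Kuhn–Tucker point. Without uniqueness, deciding whether it stops at a global minimum is PSPACE-complete for three pieces.

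## 1. Introduction

The capacity assignment problem $(CAP)$, in its cost minimization form, is:

"Given flows $f_i>0$ and a delay bound $T>0$, find capacities $c_i>f_i$ that minimize
$$K(c)=\sum_{i=1}^m d_i(c_i)\qquad\text{subject to}\qquad\sum_{i=1}^m t_i(c_i)\le T."$$

Each cost $d_i$ is continuous and concave, vanishes at $0$ and increases to $+\infty$. Each delay $t_i$ is continuously differentiable and strictly convex, and decreases from $+\infty$ to $0$ on $(f_i,\infty)$. The standard example is the M/M/1 delay $t_i(c_i)=f_i/(c_i-f_i)$.

For a vector $a$ of positive slopes, the linearized problem is
$$(L_a)\qquad \min\Big\{\sum_i a_ic_i\ \Big|\ \sum_i t_i(c_i)\le T,\ \ c_i>f_i\Big\}.$$
The outer linearization method solves $(L_a)$ repeatedly, taking for $a$ the slopes of the costs at the current point. It is classical in network design [3], and it is a case of what is now called the DC algorithm [7] or the concave-convex procedure [12]. By Theorem 2.3 and Corollary 2.4 of Humes [6], in the differentiable case it converges to a global minimum if all Kuhn–Tucker points have the same cost.

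For the DC algorithm there are tight bounds in terms of the required accuracy ([1], [5]). For piecewise linear costs the method is finite [7], but the argument only bounds the number of iterations by the number of combinations of pieces. Exponentially long runs are known for related iterations, such as symmetric threshold networks [4] and the $k$-means method [11], and the outcome of the latter is PSPACE-hard to compute [8]. Those constructions choose freely which components interact. In $(CAP)$ there is no such choice, since all the channels interact through one multiplier.

We prove that:

- with at most two linear pieces per cost, there are at most $4m+3$ iterations (Theorem 2.3);
- with three pieces and $m\ge100$, the first $2^{m/4}$ iterates can all cost at least $m/3$ times the optimum, although the Kuhn–Tucker point is unique (Theorem 3.7);
- with three pieces, and no uniqueness assumption, the outcome is PSPACE-complete to decide (Theorem 4.1).

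We know of no earlier lower bounds of these kinds for a separable objective with a single constraint. Two ideas are borrowed. Section 2 uses the monotonicity argument behind return-point memory in hysteresis [9]. Section 3 uses a chain of blocks, each of which restarts its predecessor twice, as in Vattani [11].

**Definition 1.1)** A feasible $c$ is a *Kuhn–Tucker point* if there are supergradients $a_i$ of $d_i$ at $c_i$, and $\lambda\ge0$, such that $a_i+\lambda t_i'(c_i)=0$ for all $i$ and $\lambda(\sum_i t_i(c_i)-T)=0$. ■

Every supergradient is admitted, so our uniqueness statement also excludes stationary points at breakpoints.

**Lemma 1.2)**

(i) $(L_a)$ has a unique solution. It is characterized by $-\lambda t_i'(c_i)=a_i$ and $\sum_i t_i(c_i)=T$, and the multiplier $\lambda>0$ is nondecreasing in $a$.

(ii) If $a$ is a supergradient of $K$ at a feasible $c$, the solution $c'$ of $(L_a)$ satisfies $c'=c$ or $K(c')<K(c)$.

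(iii) A point $c$ is a Kuhn–Tucker point if and only if it solves $(L_a)$ for some supergradient $a$ at $c$. A global minimum exists and is such a point.

**Proof:** The function $-t_i'$ is a decreasing bijection from $(f_i,\infty)$ onto $(0,\infty)$. So the equation $-\lambda t_i'(c_i)=a_i$ makes $t_i(c_i)$ a continuous increasing function of $a_i/\lambda$, with range $(0,\infty)$. Exactly one $\lambda$ gives total delay $T$, and it is nondecreasing in $a$. The corresponding point is the only minimizer of the strictly convex Lagrangian. This proves (i).

Item (ii) follows from uniqueness and $K(c')\le K(c)+\langle a,c'-c\rangle$. Item (iii) follows from (i), (ii) and the compactness of the feasible level sets of $K$. ■

## 2. Outer linearization with two pieces.

**Method 2.1)** Given a feasible $c^1$, for $k=1,2,\dots$:

(i) let $c^{k+1}$ solve $(L_a)$, where $a_i$ is the right derivative of $d_i$ at $c_i^k$, and let $\lambda_k$ be the multiplier;

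(ii) stop if $c^{k+1}=c^k$. ■

By (1.2), this stopping test is equivalent to the one in [6]. Arithmetic is exact. After a stop, we regard all sequences as continuing with constant values.

In this section every $d_i$ is piecewise linear with at most two pieces. Channels with no breakpoint in $(f_i,\infty)$ never change slope, and are left out of the sets below. Each of the others has a breakpoint $b_i$, with slope $a_i^+$ to its left and $a_i^-<a_i^+$ to its right. Put
$$\alpha_i=\frac{a_i^-}{|t_i'(b_i)|},\qquad \beta_i=\frac{a_i^+}{|t_i'(b_i)|},\qquad X_k=\{i\mid c_i^k<b_i\}.$$
By (1.2), $\lambda_k$ is a nondecreasing function of the set $X_k$, and $X_{k+1}=R_{\lambda_k}(X_k)$, where
$$R_\lambda(X)=\{i\mid\lambda<\alpha_i\}\cup\{i\in X\mid\lambda<\beta_i\}.$$
This map is nondecreasing in $X$, nonincreasing in $\lambda$, and idempotent. In particular, $X_k=R_{\lambda_{k-1}}(X_k)$ for $k\ge2$.

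For $k\ge2$, let $I_k$ be the closed interval with endpoints $\lambda_{k-1}$ and $\lambda_k$. Let $\Delta_k$ be the symmetric difference of $X_k$ and $X_{k+1}$.

**Fact 2.2)** One of $I_k$, $I_{k+1}$ contains the other. If $I_{k+1}\subseteq I_k$, then $\Delta_{k+1}\subseteq\Delta_k$ and $I_{k+2}\subseteq I_{k+1}$.

**Proof:** Suppose $\lambda_{k-1}\le\lambda_k$; the other case is symmetric. Then
$$X_{k+1}=R_{\lambda_k}(X_k)\subseteq R_{\lambda_{k-1}}(X_k)=X_k,$$
so $\lambda_{k+1}\le\lambda_k$. The two intervals thus have the same upper endpoint.

If also $\lambda_{k+1}\ge\lambda_{k-1}$, then
$$X_{k+1}=R_{\lambda_k}(X_{k+1})\subseteq R_{\lambda_{k+1}}(X_{k+1})\subseteq R_{\lambda_{k-1}}(X_k)=X_k .$$
Hence $X_{k+1}\subseteq X_{k+2}\subseteq X_k$ and $\lambda_{k+1}\le\lambda_{k+2}\le\lambda_k$. ■

**Theorem 2.3)** If every cost has at most two linear pieces, method (2.1) stops within $4m+3$ iterations, from every feasible point.

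**Proof:** The point $c^{k+1}$ depends only on $X_k$. By (1.2)(ii), the method therefore stops at some iteration $N$.

Let $k^*\ge2$ be the first index with $I_{k^*+1}\subseteq I_{k^*}$. By (2.2),
$$I_2\subseteq\dots\subseteq I_{k^*},\qquad \Delta_{k^*}\supseteq\Delta_{k^*+1}\supseteq\cdots .$$
We claim that $J_i=\{k\ge2\mid i\in\Delta_k\}$ is a union of at most two intervals of integers. We may assume that it has at least two elements. Let $k'<k''$ be the first two.

If $k''>k^*$, the inclusions between the $\Delta_k$ show that $k'=k^*$ and that $J_i$ is an interval.

Let $k''\le k^*$. Channel $i$ enters the set at one of these two iterations and leaves it at the other. So one of $\lambda_{k'},\lambda_{k''}$ is less than $\alpha_i$, and the other is at least $\beta_i$. For $k''\le k\le k^*$, the same then holds for the endpoints $\lambda_{k-1},\lambda_k$ of $I_k$, which forces $i\in\Delta_k$. Thus $J_i\setminus\{k'\}$ is an interval, and the claim holds.

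For $2\le k\le N-2$ we have $K(c^{k+3})<K(c^{k+1})$. Hence $X_{k+2}\ne X_k$, that is, $\Delta_k\ne\Delta_{k+1}$. By the claim, each channel accounts for at most four such $k$. So $N-3\le4m$. ■

## 3. An example with three pieces.

From now on $m\ge100$, the delays are M/M/1, $f_i=1/m$ and $T=1$. In the variables $p_i=1/(c_i-1/m)$, the feasible set is $\{p>0\mid\sum p_i\le m\}$. By (1.2), the linearized problem with slopes $a_i=y_i^2$, $y_i>0$, has the solution
$$p_i=y_i/\bar y,\qquad\lambda=m\bar y^2,\qquad\text{where }\ \bar y=\frac1m\sum_i y_i.\tag{1}$$

We describe a slope by its *level* $w_i$, defined by $y_i=1+\varepsilon mw_i$, with $\varepsilon>0$ fixed below. A *constant* channel has a linear cost, hence a single level. A *variable* channel has levels $w^-<w^0<w^+$ and thresholds $\ell<h$. Writing
$$p=1+\varepsilon(\xi+mw^0),$$
its slope has level $w^-$ for $\xi\le\ell$, level $w^0$ for $\ell<\xi\le h$, and level $w^+$ for $\xi>h$. The last piece extends down to $c=0$. Since $\xi$ decreases with $c$, the cost is concave. We say that the channel is *at* $-$, $0$ or $+$.

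We also allow *rounded* costs. These are concave functions, vanishing at $0$, whose derivatives agree with the above outside the *zones* $|\xi-\ell|\le\frac12$ and $|\xi-h|\le\frac12$. They can be chosen infinitely differentiable. The proofs in this section cover them too.

Fix integers $n\ge1$ and $U_1\ge100$, and put
$$U_j=m^{8(j-1)}U_1,\qquad U=U_{n+1},\qquad V=m^6U,\qquad\varepsilon=(mV)^{-2}.$$
The instance has the following channels.

(a) A constant channel, the *base*, of level $-4U_1$.

(b) *Blocks* $j=1,\dots,n$ of variable channels. The data of block $j$ are the entries below, multiplied by $U_j$.

| channel | $w^-$ | $w^0$ | $w^+$ | $\ell$ | $h$ |
|---|---|---|---|---|---|
| $A$ | $-4m^5$ | $0$ | $5m^6$ | $-4m^6$ | $1$ |
| $B$ | $-7m^6-\delta_j/U_j$ | $0$ | $m^{10}$ | $-m^4$ | $2m^{11}$ |
| $C$ | $0$ | $2m^6$ | $m^7$ | $m^6-2m^7$ | $1$ |
| $D$ | $-4m^8$ | $0$ | $m^{10}$ | $-6m^6$ | $2m^{11}$ |
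| $E$ | $-4m^5$ | $0$ | $2m^8$ | $-4m^6$ | $\eta_j$ |

(c) A variable channel $Z$, with $w^-=-4m^5U$, $w^0=0$ and $\ell=-4m^6U$. Its level $w^+$ is the one that gives $y_Z=m^2$.

(d) Constant channels of level $0$, bringing the total to $m$.

In the *plain* instance, the channels $E$ are absent, all $\delta_j$ are $0$, and $h_Z=U$. The *extended* instance is needed only in Section 4. It includes the channels $E$, with $1\le\eta_j\le5$, and has $\delta_j\ge0$, $\sum\delta_j\le U_1/100$ and $h_Z=3U$. Statements (3.1) to (3.5) apply to both instances.

By the choice of $\varepsilon$, all zones lie in $|p-1|\le m^{-2}$, and $|y_i-1|\le1/m$ for $i\ne Z$.

Levels will always be real numbers in their ranges $[w_i^-,w_i^+]$. Let $\sigma_j$ be the sum of the levels of the base and of blocks $1,\dots,j-1$. Put
$$u=-\sum_{i=1}^m w_i,\qquad v_i=u+m(w_i-w_i^0).$$

**Fact 3.1)** For $1\le j\le n+1$, we have $-5U_j\le\sigma_j\le3m^2U_j$.

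**Proof:** We have $\sigma_1=-4U_1$. By induction, $\sigma_{j+1}/U_j$ is at least $-4m^8-7m^6-8m^5-6\ge-5m^8$. It is at most $2m^{10}+2m^8+m^7+5m^6+3m^2\le3m^{10}$. ■

**Fact 3.2)** If $w_Z\le m^2U$, the solution of the linearized problem satisfies $|\xi_i-v_i|\le\frac12$ for every variable channel. Consequently, at the next iterate the channel is
$$\text{at } - \text{ if } v<\ell-1,\qquad\text{at } 0 \text{ if }\ell+1<v<h-1,\qquad\text{at } + \text{ if } v>h+1.$$
In particular, $u\ge3m^3U_j$ sends all channels of blocks $1,\dots,j-1$ to $+$. We call this a *reset* of those blocks.

**Proof:** Since $\bar y=1-\varepsilon u$, formula (1) gives
$$\xi_i+mw_i^0=\frac{mw_i+u}{1-\varepsilon u}.\tag{2}$$
All $|w_i|$ are at most $V$, and so is $|u|$, by (3.1). Hence
$$|\xi_i-v_i|=\frac{\varepsilon|u|\,|mw_i+u|}{1-\varepsilon u}\le2\varepsilon(m+1)V^2<\tfrac12 .$$
For the reset, measure in the unit of any block below $j$. Then $u\ge3m^{11}$, so $v\ge3m^{11}-4m^9$, while $h\le2m^{11}$. ■

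Let $c^*$ be the solution of the linearized problem with $Z$ at $+$ and all other variable channels at $-$.

**Fact 3.3)**

(i) From an iterate with $Z$ at $+$, the method reaches $c^*$ within two iterations and stays there. No other Kuhn–Tucker point has $y_Z=m^2$.

(ii) $K(c^*)\le3m^3$, while every feasible point where $Z$ is not at $+$ costs at least $m^4$.

(iii) $c^*$ is the global minimum.

**Proof:** If $y_Z=m^2$, then $m\le\bar y\le m+2$. By (1), $p_Z>2$ and $p_i<\frac12$ for $i\neq Z$. The slopes at this solution are therefore those that define $c^*$. This proves (i).

At $c^*$, channel $Z$ costs at most $m^4\big(1/m+(m+2)/m^2\big)=2m^3+2m^2$, and each other channel costs at most $2m$. On the other hand, $d_Z$ has slope $m^4$ on an interval that extends beyond $[0,1]$. This proves (ii).

A global minimum is a Kuhn–Tucker point, and by (ii) it has $Z$ at $+$. So (iii) follows from (i). ■

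We now follow one block. Informally, $A$ and $C$ detect the first and the second time that the block below finishes. Channel $B$ cancels their contributions to $u$, so that the lower blocks can run undisturbed, and $D$ reports to the block above.

The *state* of a block is the word formed by the positions of $A,B,C,D,E$. In the plain instance, the last letter, the primed states and the state $G$ below are omitted. The channels *above* block $j$ are those of the later blocks, together with $Z$.

**Fact 3.4)** Suppose that $Z$ is at $0$ and that the levels above block $j$ add up to $-\rho$, with $0\le\rho\le U_1/100$. Put $r=(\rho-\sigma_j)/U_j$ and $\delta=\delta_j/U_j$. Then block $j$ moves as follows. Terms in brackets occur only when $E$ is present.

| state | $ABCDE$ | $u/U_j-r$ | next state |
|---|---|---|---|
| $Q_1$ | `+++++` | between $-3m^{10}$ and $-2m^{10}$ | $Q_2$ |
| $Q_2$ | `-0-0-` | $4m^5\ [+4m^5]$ | $Q_3$, lower blocks reset |
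| $Q_3$ | `00-00` | $0$ | $Q_3$ if $r\le\frac12$; $Q_4$ or $Q_4'$ if $r\ge2$ |
| $Q_4$ | `+0-00` | $-5m^6$ | $Q_5$ |
| $Q_5$ | `+--0-` | $2m^6+\delta\ [+4m^5]$ | $Q_6$, lower blocks reset |
| $Q_6$ | `+-000` | $\delta$ | $Q_6$ if $r\le\frac12$; $Q_7$ or $Q_7'$ if $r\ge2$ |
| $Q_7$ | `+-+00` | $-m^7+2m^6+\delta$ | $F=$ `+-+--` |
| $Q_4'$, $Q_7'$ | `+0-0+`, `+-+0+` | between $-2m^8-m^7$ and $-2m^8$ | $G=$ `----+` |

When $E$ is present, the moves out of $Q_3$ and $Q_6$ are asserted provided $|u-\eta_jU_j|>1$. The primed state is then reached exactly when $u>\eta_jU_j$.

Moreover, $-\sigma_{j+1}/U_{j+1}$ is at most $\frac14$ in the states $Q$, lies in $(3.9,4)$ in $F$, and lies in $(2,2.1)$ in $G$.

**Proof:** Measure in units of $U_j$, so that the margin in (3.2) is at most $0.01$. By (3.1), $-3m^2\le r\le6$. The third column is minus the sum of the levels of the block. A channel at $0$ has $v=u$, and otherwise $v-u$ is as follows.

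| | $A$ | $B$ | $C$ | $D$ | $E$ |
|---|---|---|---|---|---|
| at $-$ | $-4m^6$ | $-7m^7-m\delta$ | $-2m^7$ | $-4m^9$ | $-4m^6$ |
| at $+$ | $5m^7$ | $m^{11}$ | $m^8-2m^7$ | $m^{11}$ | $2m^9$ |

We apply (3.2) to each state.

- In $Q_1$, channels $B,D$ have $0<v<m^{11}$, and $A,C,E$ have $v<-m^{10}$.
- In $Q_2$, we have $3m^5<u<9m^5$. So $A,E$ go to $0$ and $B,D$ stay there. Channel $C$ stays at $-$, as $u$ is below $m^6$. The lower blocks are reset.
- In $Q_3$ and $Q_6$, we have $-3m^2\le u\le7$. The only thresholds that can be crossed are $h_E$, and $h_A=1$ in $Q_3$ or $h_C=1$ in $Q_6$.
- In $Q_4$, $u$ is within $3m^2$ of $-5m^6$. So $B,E$ go to $-$, while $A,C,D$ do not move.
- In $Q_5$, we have $1.9m^6<u<2.1m^6$. So $C,E$ go to $0$, while $A,B,D$ do not move. The lower blocks are reset.
- In $Q_7$, we have $-m^7<u<-7m^6$. So $D,E$ go to $-$, while $A,B,C$ do not move.
- In $Q_4'$ and $Q_7'$, channels $A,B,C,D$ have $v<-m^8$, and $E$ has $v>m^9$.

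The sum of the levels of the block is at least $-3m^6$ in the states $Q$. It is $-4m^8+m^7-2m^6-\delta\ [-4m^5]$ in $F$, and $-2m^8-7m^6-4m^5-\delta$ in $G$. Together with (3.1), this gives the last assertion. ■

A *run of block $j$* starts with all channels of blocks $1,\dots,j$ at $+$, and ends when block $j$ first reaches $F$ or $G$. During the run, $Z$ is assumed to stay at $0$, and the levels above block $j$ to keep a fixed sum $-\rho$. The *offset* $\rho$ is a sum of some of the $\delta_i$ with $i>j$.

**Fact 3.5)** Subject to the proviso on $E$ in (3.4), every run ends. For $j\ge2$, a run of block $j$ with offset $\rho$ contains a run of block $j-1$ with offset $\rho$. Unless it passes through $Q_4'$, it contains a second one, with offset $\rho+\delta_j$. In the plain instance, a run of block $j$ ends in $F$ after exactly $7(2^j-1)$ iterations.

**Proof:** We use induction on $j$. After two iterations, block $j$ is in $Q_3$ and the lower blocks are reset. As long as block $j-1$ is in a state $Q$, we have $r\le\frac12$. So block $j$ stays in $Q_3$, where its levels add up to $0$, and block $j-1$ performs a run with offset $\rho$. When that run ends, $r\ge2$. For $j=1$, the base gives $r\ge4$ at once.

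Block $j$ then follows either $Q_4',G$ or $Q_4,Q_5,Q_6$. In the second case the lower blocks are reset again. The levels of block $j$ now add up to $-\delta_j$, and the same argument gives the second run. It is followed by $Q_7,F$ or by $Q_7',G$.

In the plain instance, the lengths satisfy $L_j=2L_{j-1}+7$, with $L_0=0$. ■

The long run passes close to stationarity many times. The next lemma shows that nevertheless no stationary point other than $c^*$ exists, on the trajectory or off it.

**Lemma 3.6)** In the plain instance, $c^*$ is the only Kuhn–Tucker point.

**Proof:** Suppose there is another, and let $w_i$ be the levels of its supergradients. By (1.2), the point solves the linearized problem with these levels. By (3.3), $w_Z<w_Z^+$.

If $w_Z>0$, then $|\xi_Z-U|\le\frac12$. Putting $u=-w_Z-\sigma_{n+1}$ in (2) gives
$$(m-1-\varepsilon\xi_Z)\,w_Z=\xi_Z+(1+\varepsilon\xi_Z)\,\sigma_{n+1},$$
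so $w_Z\le m^2U$ by (3.1). Thus (3.2) applies in every case, and each variable channel satisfies
$$\begin{aligned}w>w^-&\Rightarrow v\ge\ell-1,&\qquad w<w^0&\Rightarrow v\le\ell+1,\\ w>w^0&\Rightarrow v\ge h-1,& w<w^+&\Rightarrow v\le h+1.\end{aligned}\tag{3}$$

Consider the following statement.

> $H(j)$: there is $s\ge0$ such that $u+s+\sigma_j=0$ and $u+ms\le U_j+1$; moreover, $u+ms\ge U_j-1$ if $s>0$.

$H(1)$ is false, since it gives $4U_1=u+s\le U_1+1$.

$H(n+1)$ holds with $s=w_Z$. In view of (3), we need only exclude $w_Z<0$. In that case $u+mw_Z\le-4m^6U+1$ and $w_Z\ge-4m^5U$. Then $u+w_Z\le-4m^5U+1$, which contradicts $u+w_Z=-\sigma_{n+1}$ and (3.1).

It remains to prove that $H(j+1)$ implies $H(j)$. Measure in units of $U_j$, so that the margin in (3) becomes $\theta=1/U_j\le0.01$. Write $\sigma\in[-5,3m^2]$ for $\sigma_j$, and $w_A,\dots,w_D$ for the levels of block $j$. By $H(j+1)$,
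$$S:=u+s+w_A+w_B+w_C+w_D+\sigma=0,\qquad u+ms\le m^8+\theta .$$

*Reductions.* If $w_B>0$ or $w_D>0$, then (3) gives $u\ge m^{11}-\theta$, which is impossible. If $w_D=-4m^8$, then $S<0$. Hence $w_B\le0$, $w_D\le0$, and by (3)
$$u\ \ge\ u+w_D\ \ge\ u+mw_D\ \ge\ -6m^6-\theta.\tag{4}$$
We shall use the identity
$$u+z_1+\dots+z_q=\Big(1-\frac qm\Big)u+\sum_{i=1}^q\frac{u+mz_i}{m}.\tag{5}$$

If $s>0$, then $u+ms\ge m^8-\theta$, and (4) and (5) give $u+s+w_D\ge m^7-6m^6-1$. The other terms of $S$ add up to at least $-8m^6$, so $S>0$. Hence $s=0$.

Likewise, $w_C=m^7$ would give $S>0$, by (4). So (3) yields
$$u+m(w_C-2m^6)\le1+\theta,\qquad\text{and}\qquad u+mw_C\le m^6+\theta\ \text{ if }w_C<2m^6.\tag{6}$$
Whether or not $w_C<2m^6$, it follows that $u\le m^6+\theta$. By (4), $w_D\ge-8m^5$.

*Case 1: $w_B=-7m^6$.* If $w_C<2m^6$, then (6) gives $S\le m^6+\theta+5m^6-7m^6+3m^2<0$. So $s'=w_C-2m^6$ is nonnegative, $u+ms'\le1+\theta$, and
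$$S=u+s'+(w_A-5m^6)+w_D+\sigma .$$
If $w_A<5m^6$, then $u+mw_A\le1+\theta$. By (4), $w_A\le7m^5$, and $S<0$.

If $w_D<0$, then $u+mw_D\le-6m^6+\theta$. By (5), $u+s'+w_D\le2-6m^5$, and again $S<0$.

Thus $u+s'+\sigma=0$. By (3) applied to $C$, the number $s'$ satisfies $H(j)$.

*Case 2: $w_B>-7m^6$.* By (3), $u+w_B\ge u+mw_B\ge-2m^4$. From $S=0$ we get
$$w_A+w_C\le2m^4+8m^5+5\le9m^5,$$
so $w_A<5m^6$ and $w_C<2m^6$. Next, (3) applied to $A$ gives $u\le1+\theta$. For $w_A\ge0$ this is immediate, and for $w_A<0$ we have $u\le-4m^6+\theta-mw_A\le\theta$.

Apply (5) to the nonzero numbers among $w_A,w_B,w_C,w_D$. The first term on its right side is at most $2$. By (3), the term $(u+mw)/m$ has the following upper bounds.

| $w_A>0$ | $w_A<0$ | $w_B<0$ | $w_C>0$ | $w_D<0$ |
|---|---|---|---|---|
| $1$ | $1-4m^5$ | $1-m^3$ | $1+m^5$ | $1-6m^5$ |

If $w_A<0$ or $w_D<0$, these bounds give $S\le6+3m^2-3m^5<0$. So $w_A\ge0$ and $w_D=0$.

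If $w_C>0$, then $u+mw_C\ge m^6-\theta$, so $w_C\ge m^5-1$. This gives $S\ge m^5-2m^4-6>0$. So $w_C=0$.

If $w_B<0$, the bounds now give $S\le4+3m^2-m^3<0$. So $w_B=0$.

Thus $u+w_A+\sigma=0$. By (3) applied to $A$, the number $w_A$ satisfies $H(j)$.

Descending from $H(n+1)$ we reach $H(1)$, a contradiction. ■

**Theorem 3.7)** For every $m\ge100$ there is an instance of $(CAP)$ with $m$ channels, equal flows, M/M/1 delays and at most three linear pieces per cost, such that:

(i) the slopes and breakpoints are rationals of $O(m\log m)$ bits;

(ii) there is exactly one Kuhn–Tucker point, the global minimum $c^*$;

(iii) for one channel $Z$, and every feasible $c^1$ with $c_Z^1\ge1+2/m$, method (2.1) satisfies
$$K(c^k)\ge\frac m3\,K(c^*)\qquad\text{for all }k\le2^{m/4}.$$

Items (ii) and (iii) also hold for an instance with infinitely differentiable concave costs.

**Proof:** Take the plain instance with $U_1=100$ and $n=\lfloor(m-2)/4\rfloor$, or a smooth rounding of it. Item (i) follows from the construction, and (ii) is (3.6).

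If $c_Z^1\ge1+2/m$, then $p_Z\le m/(m+1)$, so $Z$ is at $-$. Whatever the other levels are, $u$ is within $3m^2U$ of $4m^5U$. By (3.2), at $c^2$ channel $Z$ is at $0$ and all blocks are reset.

While block $n$ is in a state $Q$, we have $-3m^2U\le u\le U/4$, so $Z$ stays at $0$. By (3.5), $Z$ is therefore not at $+$ for any $k\le2+7(2^n-1)$. This bound exceeds $2^{m/4}$, and (3.3) gives (iii). ■

The starting point needs no tuning. One may take $c^1=(2,\dots,2)$. If the initial delays are drawn uniformly from the feasible simplex, the condition in (iii) holds with probability $1-(m/(m+1))^m\ge\frac12$.

The smooth instance has compact level sets and satisfies Slater's condition, and its multipliers are at most $m(m+2)^2$, by (1). So it meets the hypotheses of Theorem 2.3 and Corollary 2.4 of [6].

## 4. The outcome of the method.

In a *subset-sum game*, two players alternately choose one number from each of a given list of pairs of natural numbers, written in binary. The universal player moves first and the existential player moves last. The existential player wins if the chosen numbers add up to a given target. Deciding whether this player has a winning strategy is PSPACE-complete (Fearnley and Jurdziński [2, Lemma 2], after Travers [10]).

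**Theorem 4.1)** Consider instances of $(CAP)$ with M/M/1 delays, $f_i=1/m$, $T=1$ and at most three linear pieces per cost, with rational breakpoints and with slopes given as squares of rationals. It is PSPACE-complete to decide whether method (2.1), started at $(2,\dots,2)$, stops at a global minimum. Hardness persists under the promise that the final cost is either optimal or at least $m/3$ times the optimum.

**Proof:** By (1), each choice of pieces determines a rational point of polynomial size. So the method can be simulated in polynomial space. By (1.2), a global minimum is among these points, and they can be enumerated in polynomial space. This proves membership.

For hardness, take a subset-sum game. Subtract the smaller number of each pair from both of its members and from the target. A negative target makes the game trivial. Otherwise the question takes the form
$$\forall x_n\,\exists x_{n-1}\cdots\forall x_4\,\exists x_3:\quad\sum_{j=3}^n e_jx_j=\tau,\tag{7}$$
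with $n$ even, $x_j\in\{0,1\}$, and nonnegative integers $e_j$ and $\tau$.

Build the piecewise linear extended instance with
$$m=\max\{100,\,5n+2\},\qquad U_1=400\Big(1+\tau+\sum_j e_j\Big),$$
$$\delta_1=\delta_2=0,\qquad\delta_j=4e_j\quad(j\ge3).$$
Let $W\in(2U_2,\,2.1U_2)$ be the value of $-\sigma_2$ when block 1 is in $G$. Define the upper thresholds of the channels $E$ by
$$\eta_1U_1=4U_1+4\tau-2,\qquad\eta_2U_2=W+4\tau+2,\qquad\eta_j=3\quad(j\ge3).$$
These data meet the requirements of Section 3 and are computable in polynomial time.

Let $\Psi_j(\rho)$ mean that the run of block $j$ with offset $\rho$ ends in $F$. By (3.4), this happens exactly when $E$ goes to $+$ neither on leaving $Q_3$ nor on leaving $Q_6$. All offsets are multiples of $4$. In each comparison below, $u$ therefore differs from $\eta_jU_j$ by at least $2$, so the proviso in (3.4) holds.

*Block 1.* On leaving $Q_3$ or $Q_6$, we have $u=4U_1+\rho$. So $\Psi_1(\rho)$ holds if and only if $\rho<4\tau$.

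*Block 2.* If block 1 ends in $F$, then $u>3.9U_2$, and $E$ goes to $+$. If it ends in $G$, then $u=W+\rho$, and $E$ goes to $+$ exactly when $\rho>4\tau$. So $\Psi_2(\rho)$ holds if and only if $\rho=4\tau$.

*Block $j\ge3$.* We have $u>3.9U_j$ if block $j-1$ ends in $F$, and $u<2.2U_j$ if it ends in $G$. By (3.5),
$$\Psi_j(\rho)\iff\forall x_j\in\{0,1\}:\ \neg\Psi_{j-1}(\rho+\delta_jx_j).$$
Two consecutive blocks thus contribute the quantifiers $\forall x_j\,\exists x_{j-1}$. Hence $\Psi_n(0)$ is equivalent to (7).

As in (3.7), a run of block $n$ with offset $0$ starts at $c^2$, and $Z$ stays at $0$ during this run.

If the run ends in $F$, then $u>3.9U$, so $Z$ goes to $+$. By (3.3), the method stops at the global minimum.

If it ends in $G$, consider the following property: $Z$ is at $0$ and, in block $n$, $D$ is at $-$, $E$ is at $+$, and $B$ is not at $+$. It holds when the run ends. By (3.1) and the table of levels, it implies $1.9U<u<2.1U$. By (3.2), it then holds at the next iterate too. So $Z$ never reaches $+$, and by (3.3) the final cost is at least $m/3$ times the optimum. ■

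## 5. Conclusions.

For piecewise linear costs, the worst-case length of outer linearization on $(CAP)$ is at most linear in $m$ with two pieces per channel, and exponential with three. Uniqueness of the Kuhn–Tucker point guarantees that the method finds the optimum. It does not guarantee even a constant-factor approximation after polynomially many iterations.

The lower bounds use slopes that are exponentially close to one another, and we make no claim about randomly perturbed costs. They also do not cover the channel-by-channel curvature condition of [6, Fact 3.2], which is a sufficient condition for the uniqueness property used there. The version of the problem that minimizes delay under a budget has not been treated.
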